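# Landscapes of Reliable Dependencies: Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reliable fraction of information scores every attribute set of a dataset, and dependency discovery searches the resulting set function, which we call the landscape. We ask which set functions are landscapes. For categorical attributes of unrestricted domain size, we give a complete answer up to limits. A function that vanishes on the empty set is a limit of landscapes if and only if, along every chain of sets, it rises by at most 1 in total and falls by at most 1 in total. All nonnegative functions of this kind already arise for balanced binary targets. Once negative scores are included, however, balanced targets admit no effective description. When the number of attributes is part of the input, no algorithm decides whether a linear inequality holds for all their landscapes, and none approximates the supremum of a linear combination of scores to a requested additive error. This phenomenon is absent for the uncorrected score.

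## I. Introduction

Consider a data sample of $n$ rows with categorical attributes $\mathcal I=\{X_1,\dots,X_d\}$ and a target $Y$. In **functional dependency discovery** one looks for a set $S\subseteq\mathcal I$ that comes close to determining $Y$. The empirical **fraction of information** $\hat F(S)=1-\hat H(Y\mid S)/\hat H(Y)$ measures this, but it also rewards sets merely for having many distinct values. Mandros, Boley, and Vreeken [1], [2] therefore maximize the **reliable fraction of information**

$$\hat F_0(S)=\hat F(S)-\hat b_0(S),$$

where the **correction term** $\hat b_0(S)$ is the mean of $\hat F(S)$ over all $n!$ rearrangements of the target column (see also [3]).

They prove that this maximization is NP-hard, and yet find greedy search to be nearly optimal in their experiments. Since $\hat F_0$ is neither monotone nor submodular, they suggest that it may have some weaker structure that helps [2], [4]. Instead of testing candidate structures one at a time, we ask about all of them at once. Call $S\mapsto\hat F_0(S)$ the **landscape** of the dataset. *Which set functions are landscapes?*

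For the uncorrected score, the answer comes from secret sharing. Farràs et al. [5] show that the normalized information about a secret can be any monotone function of the set of shares. The correction term, however, is not an entropy of the empirical distribution. It depends on how many rows share a value, and it is tied to $\hat F$ because both are computed from the same partition of the rows. To our knowledge, the set of landscapes has not been studied before.

Our contributions are as follows. Attribute domains are unrestricted throughout, and a dataset is **balanced** if its target takes the values 0 and 1 on $n/2$ rows each.

1. We determine the closure of the set of landscapes. It is a polytope, described by two bounds on the variation along chains. Monotonicity and range, the facts behind the first bounding function for $\hat F_0$ [1], are the only general constraints on $\hat F$ and $\hat b_0$ that survive limits (Sec. III).
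2. We show that every nonnegative point of this polytope is a limit of landscapes of balanced datasets. Up to scale, these points include every nonnegative set function that vanishes on $\emptyset$. Hence no closed, scale-invariant weakening of submodularity distinguishes landscapes from such functions (Sec. III).
3. We prove that the full landscapes of balanced datasets cannot be described effectively. With $d$ part of the input, their linear inequalities are undecidable, and the optimal constants in these inequalities cannot be approximated (Sec. IV).

The closest relatives of the last result concern Shannon entropy. Conditional information inequalities are undecidable by work of Li [6] and of Kühne and Yashfe [7], and recent preprints extend this to unconditional inequalities and to linear images of entropy cones [8], [9]. Our result has a different source. For $\hat F$ on balanced datasets the corresponding problem is a linear program, so the undecidability is created by the correction for chance. We reduce from the subgroup tests of Bowen, Chapman, Lubotzky, and Vidick [10], [11].

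Sec. II collects the basic facts that we need, and Sec. V discusses what remains open.

## II. Landscapes and Row Values

We write $[m]=\{1,\dots,m\}$. Logarithms have base 2, and $H_2$ is the binary entropy function. Targets are non-constant. The letter $f$ denotes a set function on $2^{\mathcal I}$ with $f(\emptyset)=0$, and limits are pointwise for fixed $d$.

### A. Cells

The **cells** of $S$ are the classes of rows that agree on all attributes in $S$. For a binary target, let $h_n(a)$ be the expected empirical entropy of $Y$ on a uniformly random set of $a$ rows. Let $a_x$ be the size of the cell of row $x$, and let $\beta_x$ be the fraction of ones in that cell. A random rearrangement of the target gives each cell a uniformly random set of labels, so

$$\hat b_0(S)=\frac1n\sum_x\Big(1-\frac{h_n(a_x)}{\hat H(Y)}\Big).\tag{1}$$

For a balanced dataset $\hat H(Y)=1$, and the score is an average of **row values**:

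$$\hat F_0(S)=\frac1n\sum_x\nu_S(x),\qquad \nu_S(x)=h_n(a_x)-H_2(\beta_x).\tag{2}$$

A row is **paired** by $S$ if its cell consists of two rows with opposite labels. Finally, let $h(a)$ be the expected empirical entropy of $a$ independent fair bits.

**Proposition 1.** *For a binary target the following statements hold.*

*a) We have $h_n(1)=0$, the function $h_n$ is nondecreasing, and $0\le\hat H(Y)-h_n(a)\le 2/a$.*

*b) The function $h$ is strictly increasing, with $h(2)=1/2$. For a balanced dataset, $|h_n(a)-h(a)|\le a^2/n$.*

*c) For a balanced dataset, let $\xi=\hat F_0(S)+1/2$. Then $1/n\le3\xi$, and at most $6\xi n$ rows are not paired by $S$.*

*Proof.* a) The fraction of ones in a set of $a+1$ rows is the mean of the fractions in its $a$-subsets. Concavity of $H_2$ gives monotonicity. Let $p$ be the overall fraction of ones and $\beta$ the fraction in a random $a$-set. Then

$$\hat H(Y)-h_n(a)=\mathbb E\,\mathrm{KL}(\beta\,\|\,p)\le\frac{\operatorname{Var}\beta}{p(1-p)\ln 2}\le\frac2a .$$

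b) The same averaging argument applies to $h$, and it is strict on samples containing both labels. Drawing $a$ rows with replacement produces a repetition with probability at most $a^2/n$. Conditioned on no repetition, it produces a uniform $a$-set.

c) A paired row has $\nu_S(x)+\frac12=h_n(2)-\frac12=\frac1{2(n-1)}$. A row in a cell with only one label has $\nu_S(x)\ge0$. Every other row has $a_x\ge3$. Three random rows have equal labels with probability at most $1/4$, so $h_n(3)\ge\frac34H_2(\frac13)>\frac23$. Thus every unpaired row has $\nu_S(x)+\frac12\ge\frac16$, and every row has $\nu_S(x)+\frac12\ge\frac1{3n}$. Now apply (2). ∎

### B. Variation Along Chains

Call a set function **unit-monotone** if it is nondecreasing, takes values in $[0,1]$, and vanishes on $\emptyset$. Both $\hat F$ and $\hat b_0$ are unit-monotone for every dataset [2, Props. 1 and 2].

**Definition 1.** Along a chain $\emptyset=S_0\subset S_1\subset\dots\subset S_k$, the **ascent** of $f$ is $\sum_i\max\{f(S_i)-f(S_{i-1}),0\}$. The **descent** of $f$ is the ascent of $-f$. We denote by $\mathcal P_d$ the polytope of all $f$ whose ascent and descent are at most 1 along every chain.

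The next statement is the Jordan decomposition, carried out on the subset lattice.

**Proposition 2.** *We have $f\in\mathcal P_d$ if and only if $f=g-b$ for unit-monotone functions $g$ and $b$.*

*Proof.* If $f=g-b$, then each rise of $f$ is at most the corresponding rise of $g$, and each fall is at most the rise of $b$. Conversely, let $g(S)$ be the largest ascent and $b(S)$ the largest descent over chains ending in $S$. Both are unit-monotone. On each such chain the ascent minus the descent equals $f(S)$, so $g(S)-b(S)=f(S)$. ∎

## III. Universality of the Score

Every landscape lies in $\mathcal P_d$ by Proposition 2. In this section we prove the converse, up to limits. We first build a block of rows in which prescribed attribute sets have large cells and all others have singleton cells. We then combine blocks so as to control $\hat F$ and $\hat b_0$ separately. The block adapts the secret sharing scheme of Ito, Saito, and Nishizeki [12].

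Let $\mathcal E\subseteq2^{\mathcal I}$ be closed under subsets and contain $\emptyset$, and let $q\ge2$. The **block** for $\mathcal E$ has one row for each vector $z=(z_T)_{T\subseteq\mathcal I}$ with entries in $\mathbb Z_q$. The value of attribute $X$ consists of a name for the block together with all entries $z_T$ for which $X\notin T$ or $T\notin\mathcal E$.

A nonempty set $S$ then distinguishes different blocks. Within a block, it sees every entry except

$$\{z_T:\ S\subseteq T\in\mathcal E\}.\tag{3}$$

If $S\notin\mathcal E$, nothing is hidden and all cells are singletons. If $S\in\mathcal E$, then $z_S$ is hidden and every cell has at least $q$ rows.

**Lemma 3.** *Let $g$ and $b$ be unit-monotone, and let $\varepsilon>0$ be rational.*

*a) Some dataset with a binary target has $|\hat F(S)-g(S)|\le\varepsilon$ and $|\hat b_0(S)-b(S)|\le\varepsilon$ for all $S$.*

*b) If $b\le g$, the dataset can be chosen to be balanced.*

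*In both cases $c^{2^d}$ rows suffice, where $c$ is computable from $\varepsilon$.*

*Proof.* We may assume $S\ne\emptyset$. For $j\in[m]$ put

$$\mathcal D_j=\{S:g(S)<j/m\},\qquad \mathcal E_j=\{S:b(S)<j/m\}.$$

These families are closed under subsets and contain $\emptyset$. The fraction of indices $j$ with $S\notin\mathcal D_j$ is $g_m(S)=\lfloor mg(S)\rfloor/m$. Define $b_m$ in the same way.

a) Let $r\ge2$ divide $q$. For each $j$, take one block for $\mathcal D_j$ and set $Y=1$ on it exactly when $\sum_Tz_T\equiv0\pmod r$. Also take $m-1$ blocks for $\mathcal E_j$ and set $Y=0$ on them. Then $\hat H(Y)=H_2(1/(mr))$.

By (3), the only cells containing both labels are those in blocks of the first kind with $S\in\mathcal D_j$. Each of them has a fraction $1/r$ of ones. Hence

$$\hat F(S)=1-\lambda\,(1-g_m(S)),\qquad \lambda=\frac{H_2(1/r)}{m\,H_2(1/(mr))}.$$

For fixed $m$ we have $\lambda\to1$ as $r\to\infty$, because $H_2(t)\sim t\log(1/t)$ as $t\to0$.

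The fraction of rows in singleton cells is $\frac1mg_m(S)+(1-\frac1m)b_m(S)$, and all other cells have at least $q$ rows. By (1) and Proposition 1a,

$$|\hat b_0(S)-b_m(S)|\le\frac1m+\frac{2}{q\hat H(Y)}.$$

Choosing first $m$, then $r$, and then $q$ large enough proves the claim.

b) Now $\mathcal D_j\subseteq\mathcal E_j$. Let $q$ be even. For each $j$, take one block for $\mathcal E_j$ and set

$$Y=\sum_{T\in\mathcal D_j}z_T \bmod 2 .$$

The dataset is balanced since $\emptyset\in\mathcal D_j$. If $S\in\mathcal D_j$, the summand $z_S$ is hidden, so each cell in this block has equally many zeros and ones. If $S\notin\mathcal D_j$, no superset of $S$ lies in $\mathcal D_j$, so $S$ sees every summand. Thus $\hat F=g_m$. The fraction of rows in singleton cells is $b_m(S)$, which gives $|\hat b_0-b_m|\le2/q$.

Both datasets have at most $m^2q^{2^d}$ rows, with $m$ and $q$ depending only on $\varepsilon$. ∎

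Part a) works because the class $Y=1$ is rare. The observed conditional entropy is decided by the small portion of rows that contains this class. A random rearrangement moves most of the class elsewhere, so the correction term is decided by the remaining rows.

**Theorem 4.** *For every $d$ the following statements hold.*

*a) The closure of the set of landscapes on $d$ attributes is $\mathcal P_d$. The same is true if only binary targets are allowed.*

*b) A nonnegative function $f$ is a limit of landscapes of balanced datasets if and only if its ascent is at most 1 along every chain.*

*Proof.* Part a) follows from Proposition 2 and Lemma 3a. For b), necessity follows from a). For sufficiency, the descent of a nonnegative function along a chain starting at $\emptyset$ is at most its ascent. Hence $f=g-b$ with $g,b$ unit-monotone and $b\le g$, and Lemma 3b applies. ∎

Replacing $f$ by $\max\{f,0\}$ does not increase any ascent. Part b) therefore also describes the closure of the landscapes of the truncated score $\max\{\hat F_0,0\}$ used by Parciak et al. [13], whether or not the target is balanced.

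**Corollary 5.** *a) Suppose that a property of set functions is closed under limits and positive scaling, and holds for all landscapes of balanced datasets. Then it holds for every nonnegative $f$.*

*b) Given rationals $c_S$, the supremum of $\sum_Sc_S\hat F_0(S)$ over all datasets is computable in time polynomial in $2^d$ and the input length. So is the supremum of $\sum_Sc_S\hat F(S)$ over all balanced datasets.*

*Proof.* a) A chain has at most $d$ steps. So a nonzero $f\ge0$ satisfies Theorem 4b after division by $d\max f$, and the zero function satisfies it as it stands.

b) By Lemma 3, both suprema are values of linear programs. The first ranges over pairs $(g,b)$ of unit-monotone functions, and the second over a single such function. ∎

Part a) covers any fixed positive bound on the submodularity ratio [14] and any fixed degree of approximate submodularity [15]. Individual conditions like these can also be refuted by parity examples. The corollary disposes of all closed, scale-invariant conditions together.

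## IV. Undecidability for Balanced Targets

Theorem 4 leaves one part of the picture open, namely negative scores for balanced targets. By Proposition 1c these are larger than $-1/2$, so not all of $\mathcal P_d$ can be approached. We show in this section that the remaining constraints cannot be determined by any algorithm.

The reduction has three ingredients. First, a score close to $-1/2$ forces an attribute to match almost every row with a row of the opposite label, and two such matchings compose to a permutation. Second, an attribute that keeps several matchings intact has its lowest score when its cells are as small as possible. This lets a linear penalty enforce relations between permutations. Third, the score of a set of matchings counts the rows on which they all agree, which lets us read off fixed points.

### A. Subgroup Tests

A **subgroup test** $\mathcal T$ consists of a finite set $\Sigma$, a finite subset $W$ of the free group on $\Sigma$, and a function $D:2^W\to\mathbb Q$. For a right action of the free group on a finite nonempty set $\Omega$, put

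$$\operatorname{val}(\Omega)=\frac1{|\Omega|}\sum_{\omega\in\Omega}D(\{w\in W:\omega w=\omega\}).$$

Let $\operatorname{val}(\mathcal T)$ be the supremum over all such actions. The tests of [10] are those in which $D$ is a rational convex combination of $\{0,1\}$-valued functions, and $\operatorname{val}(\mathcal T)$ is there called the sofic value. We use the following result, obtained by combining [10, Thms. 7.3 and 7.4] with [11, Thm. 1.1].

**Theorem 6** ([10], [11]). *No algorithm, given a subgroup test $\mathcal T$ and a rational $\theta>0$, outputs a number within $\theta$ of $\operatorname{val}(\mathcal T)$.*

We enlarge $W$ so that it contains the identity $1$, the set $\Sigma$, and all prefixes of its reduced words, letting $D$ ignore the new words. Let $\operatorname{fix}(U)$ be the fraction of points fixed by every word of $U\subseteq W$. Möbius inversion gives rationals $\gamma_U$ such that, for every action,

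$$\operatorname{val}(\Omega)=\sum_{U\subseteq W}\gamma_U\operatorname{fix}(U).\tag{4}$$

For the rest of the section, the constants hidden in $O(\cdot)$ depend only on $\mathcal T$. They arise from explicit counts, and upper bounds for them can be computed from $\mathcal T$.

### B. The Transformation

We represent words as maps between three copies of $\Omega$, and products as triangles. This is the pattern of Dowling geometries [16], which Kühne and Yashfe [7] use for word problems.

The set of **edges** is $E=W\times\{12,23,13\}$. For $e=(w,ij)$ we write $\bar e=(1,ij)$. Whenever $u,v,uv\in W$, we call

$$\tau=\{(u,12),\,(v,23),\,(uv,13)\}$$

a **triangle**. Every edge lies in a triangle, as one sees by taking $u=1$ or $v=1$. There are three kinds of attributes:

- an attribute $A_e$ for each $e\in E\cup\{0\}$;
- an attribute $B_e$ for each $e\in E$, whose **members** are $A_0$ and $A_e$;
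- an attribute $C_\tau$ for each triangle $\tau$, whose members are $A_0$ and the three $A_e$ with $e\in\tau$.

We call the $B_e$ and $C_\tau$ **hulls**. Table I shows the intended pattern.

| $A_0$ | $A_{(u,12)}$ | $A_{(v,23)}$ | $A_{(uv,13)}$ | $B_{(u,12)}$ | $C_\tau$ | $Y$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| a | a | a | a | a | a | 0 |
| b | b | b | b | a | a | 0 |
| c | c | c | c | b | a | 0 |
| a | b | a | c | a | a | 1 |
| b | a | c | b | a | a | 1 |
| c | c | b | a | b | a | 1 |

**Table I. One cell of $C_\tau$ in the intended dataset.** Relative to $A_0$, the three matchings are the three transpositions of a three-element set.

Let $\mathcal M$ consist of all sets $\{A_e\}$ and all sets $\{A_e,V\}$ in which $A_e$ is a member of the hull $V$. For a landscape $f$ and a nonempty $J\subseteq E\cup\{0\}$, abbreviate

$$\langle J\rangle=-2f(\{A_e:e\in J\}),\qquad \eta_k=1-h(2k).$$

By Proposition 1b, $\frac12=\eta_1>\eta_2>\eta_3\ge0$. We define two penalties and a readout, all affine in $f$. The penalties are

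$$\Phi=\sum_{S\in\mathcal M}\Big(f(S)+\frac12\Big),\qquad \Psi=\sum_{e}\Psi^1_e+\sum_\tau\Psi^2_\tau+\sum_e\Psi^3_e,$$

where $e$ ranges over $E$ and

$$\begin{aligned}
\Psi^1_e&=f(\{B_e\})+\eta_2+(\eta_1-\eta_2)\langle0,e\rangle,\\
\Psi^2_\tau&=f(\{C_\tau\})+\eta_3+\sum_{\{e,e'\}\subset\tau,\ e\ne e'}\langle e,e'\rangle,\\
\Psi^3_e&=\langle0,e\rangle+\langle0,\bar e\rangle-2\langle0,e,\bar e\rangle .
\end{aligned}$$

The readout is

$$\Lambda=\sum_{U\subseteq W}\gamma_U\,\frac{3\langle J_U\rangle-1}{2},\qquad J_U=\{(w,13):w\in U\cup\{1\}\}.$$

Now fix any balanced dataset on these attributes. A row $x$ is **matched** if it is paired by every set in $\mathcal M$. We then write $m_e(x)$ for the other row in its $A_e$-cell. If $A_e$ is a member of $V$, the cell of $x$ under $\{A_e,V\}$ must be this same pair. Hence $m_e(x)$ lies in the $V$-cell of $x$.

A matched row is **regular** if each of its hull cells either has at least seven rows or contains only matched rows.

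**Definition 2.** A regular row $x$ is **good** if the following hold for all edges $e$ and triangles $\tau$.

- (G1) Its $B_e$-cell has two rows if $m_e(x)=m_0(x)$, and four rows otherwise.
- (G2) Its $C_\tau$-cell has six rows, and the three rows $m_e(x)$ with $e\in\tau$ are distinct.
- (G3) We have $m_e(x)=m_0(x)$ if and only if $m_{\bar e}(x)=m_0(x)$.

Let $\delta$ denote the fraction of rows that are not good.

**Lemma 7.** *There is an absolute constant $\kappa>0$ such that every balanced dataset satisfies the following.*

*a) The quantity $\langle J\rangle$ is within $O(\Phi)$ of the fraction of rows paired by $\{A_e:e\in J\}$.*

*b) We have $\Psi\ge\kappa\delta-O(\Phi)$.*

*c) If $\delta=0$, then $\Phi=O(1/n)$ and $|\Psi|=O(1/n)$.*

*Proof.* By Proposition 1c, $1/n\le3\Phi$ and at most $6\Phi n$ rows are unmatched. An unmatched row makes at most six rows per hull irregular, so $O(\Phi n)$ rows are not regular. By (2), each quantity in the lemma is an average of bounded contributions of single rows. It therefore suffices to evaluate the contribution of a regular row $x$, up to errors $O(1/n)$.

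The cell of $x$ under $\{A_e:e\in J\}$ is a pair if all $m_e(x)$ with $e\in J$ coincide. Otherwise it is a singleton. So $x$ contributes 1 or 0 to $\langle J\rangle$, respectively, which proves a).

Next, consider a hull cell of $x$. If it has at least seven rows, the row value is at least $h(7)-1$, by Proposition 1a and 1b. Otherwise $m_0$ is a label-switching involution on the cell. The cell then has $k\le3$ rows of each label, and the row value is $-\eta_k$. Put

$$\kappa=\min\{\eta_1-\eta_2,\ \eta_2-\eta_3,\ h(7)-h(6)\},$$

so that $0<\kappa\le\frac12$. The contributions of $x$ are as follows.

- *To $\Psi^1_e$.* A large cell gives at least $h(7)-h(4)\ge\kappa$. A small cell gives $\eta_1-\eta_k$ if $m_e(x)=m_0(x)$. If instead $m_e(x)\ne m_0(x)$, then $k\ge2$ and the contribution is $\eta_2-\eta_k$.
- *To $\Psi^2_\tau$.* A large cell gives at least $h(7)-h(6)$. In a small cell, three distinct partners force $k=3$ and give 0. If two partners coincide, the contribution is at least $1-\eta_1=\frac12$.
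- *To $\Psi^3_e$.* The contribution is 0 if (G3) holds for $e$, and 1 otherwise.

Thus each term receives 0 when the corresponding condition holds at $x$, and at least $\kappa$ when it fails. This proves b). If $\delta=0$, then $\Phi=|\mathcal M|/(2(n-1))$, and c) follows. ∎

Every action can be written as a dataset with vanishing penalties.

**Lemma 8.** *For every action on a finite set $\Omega$, there is a balanced dataset with $n=6|\Omega|$, $\delta=0$, and $\Lambda=\operatorname{val}(\Omega)+O(1/n)$.*

*Proof.* Let $Z=\Omega\times[3]$. For $e=(w,ij)$, let $t_e$ be the involution of $Z$ that exchanges $(\omega,i)$ with $(\omega w,j)$ for every $\omega$ and fixes all other points. Let $t_0$ be the identity. The rows are $Z\times\{0,1\}$, and $Y$ is the last coordinate.

The cells of $A_e$ are the pairs $\{(z,0),(t_ez,1)\}$. The cells of $B_e$ are the sets $R\times\{0,1\}$, where $R$ is an orbit of $t_e$. For the triangle given by $u$ and $v$, the cells of $C_\tau$ are the sets $R\times\{0,1\}$ with

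$$R=\{(\omega,1),\,(\omega u,2),\,(\omega uv,3)\}.$$

The three maps of the triangle act on this $R$ as its three transpositions. Moreover, $t_e$ and $t_{\bar e}$ have the same fixed points. So every row is good.

The maps $t_e$ with $e\in J_U$ all agree at $(\omega,2)$. They agree at $(\omega,1)$, and likewise at $(\omega,3)$, exactly when every word of $U$ fixes $\omega$. By Lemma 7a and 7c, $\langle J_U\rangle=\frac13+\frac23\operatorname{fix}(U)+O(1/n)$. The claim follows from (4). ∎

### C. Recovering an Action

Conversely, a dataset in which most rows are good is close to one of this form.

**Lemma 9.** *Every balanced dataset satisfies $\Lambda\le\operatorname{val}(\mathcal T)+O(\delta+\Phi)$.*

*Proof.* Let $L$ be the set of rows with label 0, and let $G\subseteq L$ consist of the good ones. For $e\in E$ and $x\in L$, put $t_ex=m_0(m_e(x))$ whenever both $x$ and $m_e(x)$ are matched. This is a partial injection of $L$ into itself. For $x\in G$, it permutes the one or two rows of $L$ in the $B_e$-cell of $x$, by (G1). In particular,

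$$t_et_ex=x\qquad(x\in G).\tag{5}$$

Set $G_0=G$ and $G_{r+1}=\{x\in G:t_ex\in G_r\text{ for all }e\in E\}$. These sets are nested. Since each $t_e$ is injective, $|L\setminus G_r|=O(\delta n)$ for $r\le4$.

*Layers.* For $x\in G$, condition (G2) says that the three rows $t_ex$ with $e\in\tau$ are exactly the rows of $L$ in the $C_\tau$-cell of $x$. One of them is $x$ itself. Applying this with $u=v=1$, we see that exactly one of the maps $t_{1,ij}$ fixes $x$. We say that $x$ lies in **layer** $k$, where $\{i,j,k\}=\{1,2,3\}$. By (G3), for every $w\in W$, the map $t_{w,ij}$ fixes $x\in G$ if and only if $x$ lies in layer $k$.

If $x\in G_1$, all three rows of $L$ in its $C_\tau$-cell are good. Each map of the triangle is an involution on these three rows, and so has a fixed point among them. Hence each layer occurs among them exactly once, and $t_{w,ij}$ exchanges the rows in layers $i$ and $j$.

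This has two consequences. First, each layer has $n/6+O(\delta n)$ rows. Second, for $x\in G_1$ in layer 1 and $u,v,uv\in W$,

$$t_{v,23}\,t_{u,12}\,x=t_{uv,13}\,x.\tag{6}$$

*The action.* Let $\Omega$ be layer 1. If $|\Omega|<n/12$, then $\delta$ exceeds a computable positive constant. The lemma is then immediate, because $\Lambda$ and $\operatorname{val}(\mathcal T)$ are bounded. So assume $|\Omega|\ge n/12$.

Define $\rho_w=t_{1,13}\,t_{w,13}$. This map sends $\Omega\cap G_2$ injectively into $\Omega$, and it sends $\Omega\cap G_4$ into $\Omega\cap G_2$. We claim that

$$\rho_v\rho_ux=\rho_{uv}x\qquad(x\in\Omega\cap G_4,\ \ u,v,uv\in W).\tag{7}$$

Let $y=\rho_ux$. By (5), $t_{1,13}y=t_{u,13}x$. Apply (6) at $y$ for the words $(1,1)$ and at $x$ for the words $(u,1)$. This gives

$$t_{1,23}t_{1,12}y=t_{1,13}y=t_{u,13}x=t_{1,23}t_{u,12}x,$$

so $t_{1,12}y=t_{u,12}x$ by injectivity. Now apply (6) at $y$ for $(1,v)$ and at $x$ for $(u,v)$:

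$$t_{v,13}y=t_{v,23}t_{1,12}y=t_{v,23}t_{u,12}x=t_{uv,13}x.$$

Applying $t_{1,13}$ to both ends proves (7).

For each $s\in\Sigma$, extend the restriction of $\rho_s$ to $\Omega\cap G_2$ to a permutation of $\Omega$. These permutations define a right action of the free group. We show by induction on the length of $w\in W$ that $xw=\rho_wx$ for all $x\in\Omega\cap G_4$.

For $w=1$ this is (5). If $w=us$ with $u$ shorter, then (7) gives $xw=\rho_s\rho_ux=\rho_wx$. If $w=us^{-1}$ with $u$ shorter, then (7) gives $(\rho_wx)s=\rho_s\rho_wx=\rho_ux=xu$, and again $\rho_wx=xw$. In particular, for $x\in\Omega\cap G_4$,

$$xw=x\iff t_{w,13}x=t_{1,13}x.\tag{8}$$

*The readout.* Exactly half of the rows paired by any set lie in $L$. By Lemma 7a, $\langle J_U\rangle$ is therefore within $O(\Phi)$ of the fraction of $L$ paired by $\{A_e:e\in J_U\}$. A row $x\in G$ is paired by this set exactly when all $t_ex$ with $e\in J_U$ coincide. We count such rows layer by layer.

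- In layer 2, every row qualifies.
- In layer 1, the number is $|\Omega|\operatorname{fix}(U)+O(\delta n)$, by (8).
- In layer 3, the number is the same as in layer 1, up to $O(\delta n)$. Indeed, if all these maps send $x\in G_1$ to $y$, then by (5) they all send $y$ to $x$. So $t_{1,13}$ injects the qualifying rows of $G_1$ in either of these two layers into the qualifying rows of the other.

It follows that $\langle J_U\rangle=\frac13+\frac23\operatorname{fix}(U)+O(\delta+\Phi)$. By (4), $\Lambda=\operatorname{val}(\Omega)+O(\delta+\Phi)$, and $\operatorname{val}(\Omega)\le\operatorname{val}(\mathcal T)$. ∎

### D. The Main Result

The three lemmas combine to an exact simulation.

**Proposition 10.** *From a subgroup test $\mathcal T$ one can compute positive integers $K$ and $K'$ such that the supremum of $\Lambda-K\Psi-K'\Phi$ over all balanced datasets equals $\operatorname{val}(\mathcal T)$.*

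*Proof.* By Lemmas 7b and 9, we can compute a positive integer $K_0$ such that all balanced datasets satisfy

$$\Lambda\le\operatorname{val}(\mathcal T)+K_0(\delta+\Phi),\qquad \Psi\ge\kappa\delta-K_0\Phi .$$

Choose $K\ge K_0/\kappa$ and $K'=K_0(K+1)$. Then $\Lambda-K\Psi-K'\Phi\le\operatorname{val}(\mathcal T)$.

For the other direction, apply Lemma 8 to many disjoint copies of an action on $\Omega$. Copying does not change the value of the action. By Lemma 7c, the expression tends to $\operatorname{val}(\Omega)$ as the number of copies grows. ∎

**Theorem 11.** *Consider balanced datasets with unrestricted attribute domains, and let the number $d$ of attributes be part of the input.*

*a) No algorithm, given integers $c_S$, outputs a number within 1 of the supremum of $\sum_Sc_S\hat F_0(S)$ over these datasets.*

*b) It is undecidable whether a given inequality $\sum_Sc_S\hat F_0(S)\le c$ with integer coefficients holds for all these datasets.*

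*c) There is no computable function $N(d,k)$ such that the landscape of every balanced dataset is pointwise within $1/k$ of the landscape of a balanced dataset with at most $N(d,k)$ rows.*

*Proof.* a) The expression in Proposition 10 is affine in the landscape, and its coefficients are computable reals. Multiply it by an integer $M$, and replace each coefficient, including the constant term, by an integer within distance 1. Since $|\hat F_0|\le1$, the supremum changes by at most $2^d+1$. An algorithm as in a) would thus give $\operatorname{val}(\mathcal T)$ to within $(2^d+2)/M$. As $M$ is arbitrary, this contradicts Theorem 6.

b) The supremum has absolute value at most $\sum_S|c_S|$. A decision procedure would find the least integer $c$ for which the inequality holds, contradicting a).

c) Up to renaming values, there are finitely many datasets with at most $N(d,k)$ rows, and their scores can be computed to any precision. Enumerating them for some $k>2\sum_S|c_S|$ would contradict a). ∎

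Lyons, Terlov, and Vidnyánszky [17] drew a conclusion analogous to c) for local statistics of bounded-degree graphs. In our setting it contrasts with Lemma 3. A doubly exponential number of rows always suffices if the smaller dataset may be unbalanced, or if only the positive part of the landscape has to be reproduced.

## V. Conclusion

We characterized the set functions that the reliable fraction of information can produce, up to limits. Over all datasets they form a polytope, and balanced binary targets already fill its nonnegative part. A general explanation for the success of greedy search therefore cannot come from a closed, scale-invariant property of the score alone. It has to use assumptions on the data.

Below chance level, balanced targets are far more rigid. Very low scores force exact combinatorial structure on the rows, and that structure is rich enough to make linear optimization over landscapes impossible even approximately.

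Our results leave three cases open. The constructions use large attribute domains, so they do not describe the landscapes of, say, binary attributes. Theorem 11 lets the number of attributes grow, and we do not know whether a fixed number suffices. Finally, the polytope of Theorem 4a is reached as one class becomes arbitrarily rare, whereas Theorem 11 assumes equal classes. It is natural to expect undecidability for every fixed class ratio, but the cells of lowest score then depend on the ratio, and our proof does not cover this case.
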